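# Secure Filtering with Untrusted Time-Stamps: Sharp Limits for Generic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies state estimation from asynchronous, time-stamped packets when an attacker forges the data of some sensors and alters only the time-stamps of others. We determine the cost of the second attack for continuous-time linear plants with distinct eigenvalues. Stamp errors are bounded, and smaller than a quarter period of every undamped oscillatory mode. Each sensor is either scalar or satisfies an explicit condition that is generic for two or more channels. If sampling gaps are small enough, the values from a sensor of the latter kind determine the state it observes up to one time shift. The error is linear in the noise, uniformly over all states. We fuse these local estimates and bound the error of every mode with nonzero eigenvalue by a widest-path formula on the graph of sensors and modes. Among finite-window estimators, this bound is locally minimax up to a constant, at every state and noise level. For Gaussian noise and an infinite horizon, we give a necessary and sufficient condition for these errors to be bounded in probability. With scalar sensors, re-timing requires the same redundancy as forging. With two channels, some networks that have only the redundancy needed against $p$ forged sensors also tolerate re-timing of almost half of all sensors.

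## I. Introduction

Networked monitoring systems rely on time-stamps to combine measurements taken at different places and instants. A cryptographic tag can protect a measured value, but it cannot certify the clock that dated it. Spoofing a time source may therefore corrupt the stamps of many sensors whose values remain authentic [7].

For forged values the basic limit is known. Tolerating $p$ arbitrary sensors requires observability, or detectability, after any $2p$ sensors are removed [3]–[6]. Li, Nguyen, Teixeira, Mo and Johansson [1], [2] brought asynchronous sampling and time-stamp manipulation into this theory. They rewrite a wrong stamp as a wrong value. With $p$ forged and $q$ re-timed sensors, their guarantee thus needs more than $2(p+q)$ sensors on every mode. This leaves open whether a wrong stamp is really as harmful as a wrong value.

The closest result that separates the two concerns static power-system measurements. De Silva et al. [8] model a spoofed clock by one unknown phase per unit. They show that the attack is identifiable when fewer than half of the units in each connected zone are spoofed. Here the attacker chooses a separate error for every packet of a dynamical system, so the number of unknowns grows with the data. Noise and forged sensors are also present. When sampling instants are known, $2n+1$ generic samples determine an $n$-dimensional state [9], [10]. For scalar signals sampled at unknown locations, uniqueness needs constraints on those locations [11].

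The main contribution is a sharp answer under Assumptions 1–4 below. It has three parts.

1. A generic sensor with two channels times itself. Its unstamped values determine the observed state up to a single time shift (Theorem 1). For small enough sampling gaps, this recovery is uniformly stable (Theorem 2).
2. For such gaps, the local minimax error of finite-window estimation of a mode with nonzero eigenvalue is of order
$$\text{noise level}\times\frac{\text{amplitude of the mode}}{\text{width of its best chain to a reliable clock}}.$$
The constants do not depend on the state, the noise level or the attack (Theorems 3 and 4).
3. For such gaps and Gaussian noise, these modes can be filtered with error bounded in probability exactly when each non-decaying one has a surviving chain through modes that grow at least as fast (Theorem 5).

The local-estimation-and-fusion architecture follows [1]. The use of connectivity is related to [8] and to Byzantine communication [14]. Theorem 1 uses Ax's transcendence theorem [12] and a dimension count in the manner of [10].

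*Notation:* For vectors $f,g$, the array $f\wedge g$ consists of the $2\times2$ minors of $[f\ g]$. It vanishes exactly when $f,g$ are linearly dependent. We write $a\lesssim b$ if $a\le Kb$ for a constant that depends only on fixed model and design parameters. We write $a\asymp b$ if also $b\lesssim a$. The symbol $O_P$ denotes boundedness in probability.

## II. Problem Formulation

We describe the plant and its sensors, then the attacks, and finally the estimation problem.

### A. Plant and asynchronous sensors

The plant and the sensors $i\in\mathcal I=\{1,\dots,m\}$ obey
$$dx=Ax\,dt+dw,\qquad y_i(s)=C_ix(s)+v_i(s),\qquad C_i\in\mathbb R^{d_i\times n}.\tag{1}$$
At each of its sampling instants $s$, sensor $i$ sends the triple $(i,s,y_i(s))$. The sensors of [1] have $d_i=1$. No noise distribution is assumed until Section IV-C.

**Assumption 1.** The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are distinct.

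Fix eigenvectors $\mathbf u_j$, conjugate for conjugate eigenvalues. Write $x=\sum_jx_j\mathbf u_j$ and use the norm $|x|^2=\sum_j|x_j|^2$. Mode $j$ is *moving* if $\lambda_j\ne0$, and *static* otherwise. The set of moving modes is $\mathcal J$.

Put $c_{ij}=C_i\mathbf u_j$. Sensor $i$ *observes* the modes in $\mathcal O_i=\{j:c_{ij}\neq0\}$. Let $P_i$ be the spectral projection onto these modes. Its real range $X_i$ has dimension $n_i=|\mathcal O_i|$.

**Definition 1.** A pair $\{j,l\}$ of distinct modes in $\mathcal O_i$ is *resonant* if another such pair has the same sum $\lambda_j+\lambda_l$. Sensor $i$ is *self-timing* if:

- (S1) the vectors $c_{ij}$, $j\in\mathcal O_i$, are pairwise linearly independent over $\mathbb C$;
- (S2) no mode belongs to two resonant pairs.

For $d_i\ge2$ and a prescribed set $\mathcal O_i$, (S1) holds for generic $C_i$. Condition (S2) holds for generic spectra. It also holds for generic undamped spectra, where only conjugate pairs can be resonant.

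**Assumption 2.** Every sensor is self-timing or scalar ($d_i=1$).

**Assumption 3.** For every sensor, each closed time interval of length $T_{\max}$ contains at least one, and finitely many, sampling instants.

The instants are unknown to the estimator and may depend on the trajectory. Packet deletion at any sensor is covered as long as the remaining instants satisfy Assumption 3.

### B. Forging and re-timing attacks

Fix $\Delta>0$.

**Definition 2.** An *attack pattern* is a pair $\pi=(\mathcal C,\mathcal D)$ with $\mathcal C\subseteq\mathcal D\subseteq\mathcal I$.

1. Sensors in $\mathcal C$ are *forged*. Their streams are replaced by arbitrary locally finite collections of triples.
2. Sensors in $\mathcal D\setminus\mathcal C$ are *re-timed*. Each triple $(i,s,y)$ becomes $(i,\theta,y)$, where $\theta$ is chosen separately for each packet subject to $|\theta-s|\le\Delta$.

The other sensors are untouched. The estimator knows only a nonempty family $\mathfrak P$ that contains the true pattern.

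Forging includes all four attacks of [1]. The main example is the family $\mathfrak P_{p,q}$ given by $|\mathcal C|\le p$ and $|\mathcal D\setminus\mathcal C|\le q$. The next assumption prevents an undamped mode from hiding a shift by a whole period.

**Assumption 4.** Every purely imaginary eigenvalue satisfies $4\Delta|\lambda_j|<2\pi$.

Fix $T>0$ such that this remains true with $\Delta+T$ in place of $\Delta$, and put $D=2(\Delta+T)$. Then
$$|e^{\lambda_j\delta}-1|\asymp|\delta|\qquad(j\in\mathcal J,\ |\delta|\le2D).\tag{2}$$

### C. Estimation problem

At time $t$, the estimator holds the unordered collection of triples stamped no later than $t-\Delta$. Arrival times give it no further information. For $t\geq T+4\Delta$, our estimator uses only the stamps in the window $t+[-T-3\Delta,-\Delta]$. Put
$$I=[-T-2\Delta,-2\Delta],\qquad J=[-T-4\Delta,0].$$
For $i\notin\mathcal C$, the packets in the window were sampled in $t+J$, and they include all samples taken in $t+I$.

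A *noise level* is any $\varepsilon>0$ such that each of these packets, with true instant $t+s$ and value $y$, satisfies
$$|y-C_ie^{As}x(t)|\le\varepsilon.\tag{3}$$
This accounts for both process and measurement noise. We ask how accurately $x_j(t)$ can be estimated, as a function of $x(t)$ and $\varepsilon$.

## III. Local Estimation without Time-Stamps

Fix a sensor $i$. For $x\in X_i$, write $\gamma_x(s)=C_ie^{As}x$.

### A. Exact recovery up to a time shift

**Theorem 1.** Suppose that Assumption 1 and (S1) hold.

(i) For all $x,z\in X_i$ with $Ax\ne0$, the following set is countable:
$$E(x,z)=\{s:\ \gamma_x(s)=\gamma_z(s')\text{ and }e^{As}x\ne e^{As'}z\text{ for some }s'\in\mathbb R\}.$$

(ii) Almost every $(s_1,\dots,s_{2n_i+1})$ has the following property, simultaneously for all such $x,z$. If all the points $\gamma_x(s_k)$ lie on the curve $\gamma_z(\mathbb R)$, then $z=e^{A\delta}x$ for some $\delta\in\mathbb R$.

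*Proof:* See Appendix A.1.

**Remark 1.** Condition (S1) cannot be dropped. If two real moving modes have parallel vectors $c_{ij}$, each mode alone can trace the same ray.

### B. Uniformly stable local estimators

Call a finite set $S\subset I$ *$h$-dense* if every point of $I$ is within $h$ of $S$. There are $h_0\in(0,T]$ and $\kappa>0$ such that, for all $h_0$-dense $S$ and all $z\in X_i$,
$$|z|\le\kappa\max_{s\in S}|\gamma_z(s)|,\qquad|Az|\le\kappa\operatorname{diam}\gamma_z(S).\tag{4}$$
With $I$ in place of $S$, both bounds follow from linear independence of exponentials and equivalence of norms. They persist for small $h_0$ because $|\dot\gamma_z|\lesssim|Az|$ on $I$.

Let $(\theta_k,y_k)$ be the packets of sensor $i$ in the window, and let $Y=\operatorname{diam}\{y_k\}$. For every sensor, define an estimate that trusts the stamps:
$$\hat\zeta_i\in\arg\min_{z\in X_i}\ \max_k|y_k-\gamma_z(\theta_k-t)|.\tag{5}$$
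For a self-timing sensor, define also an estimate that ignores them:
$$\zeta_i\in\arg\min_{z\in X_i,\ |Az|\le2\kappa Y}\ \max_k\operatorname{dist}\big(y_k,\gamma_z(J)\big).\tag{6}$$
Both are zero if there are no packets. Minimizers exist, and we fix measurable choices.

**Theorem 2.** Under Assumptions 1–4 there are $T^*,K>0$, depending only on $(A,C_1,\dots,C_m,\Delta,T)$, with the following property. If $T_{\max}\le T^*$, then for every state, attack and noise level $\varepsilon$:

(i) $|\hat\zeta_i-P_ix(t)|\le K\varepsilon$ for every $i\notin\mathcal D$;

(ii) for every self-timing $i\notin\mathcal C$, there is $\delta_i\in[-D,D]$ with $|\zeta_i-e^{A\delta_i}P_ix(t)|\le K\varepsilon$.

*Proof:* See Appendix A.2.

Arbitrary packet-by-packet re-timing of such a sensor therefore achieves no more than one constant clock offset, up to an error of the order of the noise.

## IV. Secure State Estimator

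Two sensors that observe a common mode can compare their offsets. The larger that mode is, the more precise the comparison. This section shows that such comparisons determine the optimal error.

### A. Attack analysis

**Definition 3.** A *chain* from $j\in\mathcal J$ is a sequence $j=j_1,i_1,j_2,i_2,\dots,j_r,i_r$ of moving modes and sensors, with $r\geq1$, such that:

- each $i_k$ observes $j_k$;
- for $k<r$, the sensor $i_k$ is self-timing and also observes $j_{k+1}$.

The chain is *intact* under $(\mathcal C,\mathcal D)$ if no $i_k$ lies in $\mathcal C$ and $i_r\notin\mathcal D$.

Given $x$ and $\varepsilon$, define the amplitudes $a_l=|x_l|+\varepsilon$. The *width* of a chain is $\min_ka_{j_k}$. Put
$$\beta_j=\min_{\pi,\pi'\in\mathfrak P}\ \max_{\substack{\text{chains from }j\\ \text{intact under }\pi\text{ and }\pi'}}\text{width},\qquad\Phi_j(x,\varepsilon)=\varepsilon\,\frac{a_j}{\beta_j}.\tag{7}$$
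An empty maximum is taken to be $\varepsilon$. Thus $\varepsilon\le\Phi_j\le a_j$.

**Theorem 3 (Lower bound).** Let Assumptions 1–4 hold with any $T_{\max}>0$, and fix $H>0$. There is $c_*>0$ such that, for every $x\in\mathbb R^n$, $\varepsilon>0$, $j\in\mathcal J$ and $t\ge H+\Delta$, some $x'\in\mathbb R^n$ has these properties:

(i) $|x'_j-x_j|\ge c_*\Phi_j(x,\varepsilon)$, and all amplitudes of $x'$ are within a factor $2$ of those of $x$;

(ii) two admissible choices of sampling instants and attack, one with $x(t)=x$ and one with $x(t)=x'$, produce the same triples stamped in $[t-H,t]$. Both have $w=0$ and measurement noise of norm at most $\varepsilon$.

*Proof:* See Appendix A.3.

The values of $\Phi_j$ at $x$ and $x'$ differ by a factor of at most $4$. Hence any estimator that uses this window errs by at least $c_*\Phi_j(x(t),\varepsilon)/8$ in one of the two scenarios.

### B. Secure fusion

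Choose $(\hat{\mathcal C},\hat{\mathcal D})\in\mathfrak P$, $z\in\mathbb R^n$ and offsets $\hat\delta_i\in[-D,D]$ to minimize
$$\max\Big\{\max_{i\notin\hat{\mathcal C}\text{ self-timing}}|P_iz-e^{-A\hat\delta_i}\zeta_i|,\ \ \max_{i\notin\hat{\mathcal D}}|P_iz-\hat\zeta_i|\Big\}.\tag{8}$$
Empty maxima, and coordinates of $z$ that do not appear, are set to zero.

**Algorithm 1.**

1. Compute the local estimates (5) and (6).
2. Solve (8).
3. For each $j\in\mathcal J$ such that some pair of patterns leaves no chain from $j$ intact under both, set $\check x_j(t)=0$. For every other mode, set $\check x_j(t)=z_j$.

The algorithm needs neither $\varepsilon$ nor a bound on the state.

**Theorem 4 (Secure fusion).** Let Assumptions 1–4 hold with $T_{\max}\le T^*$. For every state, admissible attack and noise level,
$$|\check x_j(t)-x_j(t)|\le K'\,\Phi_j(x(t),\varepsilon)\qquad(j\in\mathcal J),$$
where $K'$ depends only on $(A,C_1,\dots,C_m,\Delta,T)$.

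*Proof:* See Appendix A.4.

**Remark 2.** A static mode is unaffected by time shifts. Suppose that, for every pair of patterns, it is observed by a self-timing sensor outside $\mathcal C\cup\mathcal C'$ or by any sensor outside $\mathcal D\cup\mathcal D'$. Then its error is $\lesssim\varepsilon$, by (9) and (10) in Appendix A.4.

### C. Filtering over an infinite horizon

Now let $w$ be a Brownian motion with covariance $Q\succ0$, and let $x(0)$ be an independent centered Gaussian vector. The packet noises are independent $\mathcal N(0,R_i)$ vectors with $R_i\succ0$. They are independent of the trajectory and of the sampling instants. The instants of each sensor are at least $T_{\min}$ apart, where $0<T_{\min}\le T_{\max}/4$.

Call an estimator *secure* if, for every $j\in\mathcal J$,
$$\lim_{F\to\infty}\ \sup\ \Pr\big(|\check x_j(t)-x_j(t)|>F\big)=0.$$
The supremum is over $t\geq0$ and all admissible sampling instants and attacks. The estimator may use its entire past.

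**Theorem 5.** Let Assumptions 1–4 hold with $T_{\max}\le T^*$. A secure estimator exists if and only if the following holds.

> **(C)** For every $j\in\mathcal J$ with $\operatorname{Re}\lambda_j\ge0$ and all $\pi,\pi'\in\mathfrak P$, some chain from $j$ is intact under both patterns and has $\operatorname{Re}\lambda_{j_k}\ge\operatorname{Re}\lambda_j$ for all $k$.

Under (C), Algorithm 1 is secure, with output zero for $t<T+4\Delta$. Necessity holds for every $T_{\max}>0$.

*Proof:* See Appendix A.5.

## V. Examples

In each example, Assumptions 1–4 hold and $T_{\max}\le T^*$.

**Scalar sensors.** Here no chain can pass from one mode to another. For $\mathfrak P_{p,q}$, we get $\Phi_j=\varepsilon$ if more than $2(p+q)$ sensors observe $j$, and $\Phi_j=a_j$ otherwise. Thus, for moving modes and scalar sensors, the redundancy required by the reduction in [1] is unavoidable, however small $\Delta$ is. The same values of $\Phi_j$ arise for any sensors if only mode $j$ and its conjugate are excited. This is why (7) must depend on the state.

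**A ring of oscillators.** Take $m>2p$ undamped oscillators with rationally independent frequencies, where $p\ge1$. Sensor $i$ has two generic channels and observes oscillators $i,\dots,i+2p$ modulo $m$. Each mode has only $2p+1$ sensors, so counting re-timing as forging permits only $q=0$.

Remove at most $2p$ sensors. Every mode is still observed, and cyclically consecutive survivors share an oscillator, with at most one exception. All survivors are therefore linked by chains. Condition (C) holds exactly when
$$q<m/2-p.$$
Redundancy against forging is needed at every mode, whereas reliable clocks can be anywhere in this network.

**No reliable clock.** Suppose that every sensor may be re-timed and at most $p$ are forged. If $2p+1$ self-timing sensors each observe all modes, then (9) shows that the solution $z$ of (8) satisfies $|z-e^{A\delta}x(t)|\lesssim\varepsilon$ for some $|\delta|\le2D$. The attacker can shift this estimate in time but cannot otherwise distort it.

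**A sinusoid as the only clock.** Keep the same attacker and apply a known sinusoidal input, in the spirit of watermarking [15]. Adjoin its generator to the plant, together with a virtual sensor that reads the generator and is never attacked. The assumptions now refer to this augmented system. Suppose that each physical sensor is self-timing and observes the sinusoid, and that each plant mode has more than $2p$ sensors. If $b$ is the modal amplitude of the sinusoid, then
$$|\check x_j(t)-x_j(t)|\lesssim\varepsilon\max\{1,\ a_j/(b+\varepsilon)\}.$$
For $b>0$ and no noise, recovery is exact although no physical sensor has a reliable clock.

## VI. Conclusion

Under Assumptions 1–4 and sufficiently frequent sampling, the widest-path formula (7) gives the cost of time-stamp attacks up to constants. Condition (C) decides whether secure filtering of the moving modes is possible. These results are information-theoretic. The constants $T^*$ and $K$ come from compactness, and problems (6) and (8) are nonconvex. Explicit constants, efficient algorithms and repeated eigenvalues are not treated here.

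## Appendix

In A.1 and A.2 the sensor is fixed, all modes lie in $\mathcal O_i$, and $c_j=c_{ij}$.

### A.1 Proof of Theorem 1

We use Ax's theorem [12] in the following form. If $f_1,\dots,f_N$ are holomorphic on a disc and linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.

**Lemma 1.** Assume (S1) and $Ax\ne0$. If $\tau$ is real-analytic and $\gamma_x(s)=\gamma_z(\tau(s))$ on an open interval, then $\tau(s)-s$ is constant.

*Proof.* Since $\gamma_x$ is nonconstant, so are $\tau$ and $\gamma_z$. We work with meromorphic functions on a small disc centered in the interval. Call $j$ *active* in $x$ if $x_j\ne0$. Let $\mu_1,\dots,\mu_r$ be a $\mathbb Z$-basis of the group generated by the active eigenvalues of $x$. Define $\mu'_1,\dots,\mu'_{r'}$ likewise for $z$. Then $r,r'\geq1$. Let $\mathbb F$ be the field generated over $\mathbb C$ by the entries of $\gamma_x$.

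*Step 1: if $\max(r,r')\ge2$, then $\mathbb F$ has transcendence degree at least $2$.*

Composition with a nonconstant $\tau$ preserves algebraic independence, so it suffices to treat $r\ge2$. Order $\mathbb C$ lexicographically. Among the active moving modes, let $j_1$ have the largest eigenvalue, and let $j_2$ have the largest eigenvalue outside $\mathbb Q\lambda_{j_1}$. Choose a $\mathbb Q$-linear functional $\varphi$ on the span of the active eigenvalues with $\varphi(\lambda_{j_1})=0$ and $\varphi(\lambda_{j_2})=1$.

The rule $\partial e^{\lambda s}=\varphi(\lambda)e^{\lambda s}$ defines a derivation on exponential sums with exponents in that span. We have
$$\dot\gamma_x\wedge\partial\gamma_x=\sum_{j<l\text{ active}}\big(\lambda_j\varphi(\lambda_l)-\lambda_l\varphi(\lambda_j)\big)x_jx_l\,(c_j\wedge c_l)\,e^{(\lambda_j+\lambda_l)s}.$$
Pairs of $\mathbb Q$-dependent eigenvalues contribute zero. Every independent pair has a member outside $\mathbb Q\lambda_{j_1}$, so $\{j_1,j_2\}$ is the unique independent pair with the largest sum. Its coefficient is nonzero by (S1). Hence two entries $f,g$ of $\gamma_x$ satisfy $\dot f\,\partial g-\dot g\,\partial f\ne0$.

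Suppose that $G(f,g)=0$ for a nonzero polynomial $G$ of least degree. Applying both derivations shows that both partial derivatives of $G$ vanish at $(f,g)$. This contradicts minimality, so $f,g$ are algebraically independent.

*Step 2: the case $\max(r,r')\ge2$.*

The fields $\mathbb C(s,e^{\mu_1s},\dots,e^{\mu_rs})$ and $\mathbb C(\tau,e^{\mu'_1\tau},\dots,e^{\mu'_{r'}\tau})$ both contain $\mathbb F$. Their compositum therefore has transcendence degree at most $(r+1)+(r'+1)-2=r+r'$. By Ax's theorem, the $r+r'$ functions $\mu_ks,\mu'_k\tau$ are dependent over $\mathbb Q$ modulo constants. So $bs+b'\tau$ is constant for some $(b,b')\neq(0,0)$, which gives $\tau=\alpha s+\alpha_0$ with $\alpha\ne0$.

Take a moving mode $j$ active in $x$. Comparing exponentials gives a mode $l$ with $\lambda_j=\alpha\lambda_l$ and $c_l$ parallel to $c_j$. By (S1), $l=j$, and so $\alpha=1$.

*Step 3: the case $r=r'=1$.*

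Put $U=e^{\mu_1s}$ and $V=e^{\mu'_1\tau}$. The identity reads $f(U)=g(V)$ for nonconstant vector Laurent polynomials $f,g$. Change the sign of $\mu_1$ if necessary, so that the top degree $d$ of $f$ is positive.

The function $V$ is algebraic over $\mathbb C(U)$. We may therefore embed $\mathbb C(U,V)$ in the algebraically closed field of Puiseux series in descending powers of $U$. The leading exponent of $V$ is nonzero, since $g(V)$ contains a positive power of $U$. Change the sign of $\mu'_1$ if necessary to make it positive.

Let $d'$ be the top degree of $g$. The leading terms of $f(U)$ and $g(V)$ agree, so by (S1) they belong to the same mode $l$. Thus $d'>0$, $\lambda_l=d\mu_1=d'\mu'_1$, and
$$V=V_0U^{d/d'}(1+\eta),$$
where $V_0\neq0$ and $\eta$ contains only negative powers. Put $e_j=d\lambda_j/\lambda_l$. An active mode $j$ contributes a multiple of $c_jU^{e_j}$ to $f(U)$, or of $c_jU^{e_j}(1+\eta)^{\lambda_j/\mu'_1}$ to $g(V)$. For active $j\ne l$ we have $e_j<d$.

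Suppose that $\eta\ne0$ has leading exponent $-\rho$, and compare the coefficients of $U^{d-\rho}$. Mode $l$ contributes a nonzero multiple of $c_l$. Another mode contributes only if $e_j=d-\rho$, and there is at most one such mode. This contradicts (S1). So $\eta=0$, and $V^{d'}/U^d=e^{\lambda_l(\tau-s)}$ is constant. Since $\lambda_l\neq0$, so is $\tau-s$. ∎

*Proof of Theorem 1(i).* The nonconstant analytic curve $\gamma_x$ takes each value only countably often. This settles the case $Az=0$. Otherwise $\dot\gamma_z$ has countably many zeros $s'$, and these account for countably many $s$.

Consider a remaining point $(s,s')$ of $Z=\{(s,s'):\gamma_x(s)=\gamma_z(s')\}$. Some entry of $\gamma_z$ is locally invertible at $s'$. So, near this point, $Z$ lies in the graph of an analytic function $\tau$ with $\tau(s)=s'$.

If $\gamma_x-\gamma_z\circ\tau$ has an isolated zero at $s$, the point is isolated in $Z$, and there are only countably many such points. Otherwise Lemma 1 gives $\gamma_x(s+u)=\gamma_z(s'+u)$ for small $u$. Comparing coefficients yields $e^{As}x=e^{As'}z$.

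*Proof of Theorem 1(ii).* Put $N=2n_i+1$. For an integer $L$, let $B_L$ consist of the tuples $(x,z,s_1,\dots,s_N)$ of norm at most $L$ such that $Ax\ne0$ and each $s_k$ lies in $E(x,z)$ with a witness $s'\in[-L,L]$.

This set is definable in the o-minimal structure $\mathbb R_{\rm an}$. In that structure countable definable sets are finite, projections do not increase dimension, and projections with finite fibers preserve it [13]. By (i), the fibers of $B_L$ over $(x,z)$ are finite, so $\dim B_L\le2n_i$. Its projection to $\mathbb R^N$ therefore has measure zero.

Outside the union of these projections, every pair $(x,z)$ with $Ax\neq0$ has some $s_k\notin E(x,z)$. This proves (ii). ∎

### A.2 Proof of Theorem 2

**Lemma 2.** Let the sensor be self-timing, and let $x,\xi\in X_i$ with $Ax\ne0$. If $\gamma_\xi\wedge\dot\gamma_x\equiv0$, then $\xi\in\mathbb R\,Ax$.

*Proof.* With $b=Ax$, the hypothesis is
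$$\sum_{j<l}(\xi_jb_l-\xi_lb_j)(c_j\wedge c_l)e^{(\lambda_j+\lambda_l)s}\equiv0.$$
Fix $l$ with $b_l\ne0$. Subtract a complex multiple of $b$ from $\xi$ so that $\xi_l=0$. The identity is preserved.

For every nonresonant pair $\{j,l\}$, (S1) gives $\xi_j=0$. By (S2), at most one coordinate $\xi_{l'}$ remains. The surviving terms then have distinct exponents $\lambda_{l'}+\lambda_k$, and the term $k=l$ gives $\xi_{l'}=0$. So the original $\xi$ is a multiple of $b$. The multiple is real because both vectors are real. ∎

**Lemma 3.** Let the sensor be self-timing. For every $M>0$ there are $h,K_1>0$ such that
$$\min_{|\delta|\le D}|z-e^{A\delta}x|\le K_1\max_{s\in S}\operatorname{dist}\big(\gamma_x(s),\gamma_z(J)\big)$$
for all $h$-dense $S$ and all $x,z\in X_i$ with $|Az|\le M|Ax|$.

*Proof.* If $Ax=0$, both states are static and the bound is immediate. If the lemma fails, there are therefore pairs $x_k,z_k$ with $Ax_k\neq0$ and $(1/k)$-dense sets $S_k$ such that $r_k>k\rho_k$. Here $r_k$ is the minimum on the left, $\rho_k$ is the maximum on the right, and $k$ indexes the sequence.

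Subtract the static part of $x_k$ from both states, and rescale so that $|x_k|=1$. The moving part of $z_k$ is then bounded. Its static part is bounded too, since otherwise $\rho_k\gtrsim r_k$ along a subsequence. Hence $\rho_k\to0$. Pass to limits $x_k\to x$ and $z_k\to z$. Then $Ax\ne0$.

For $s\in I\setminus E(x,z)$, choose $s_k\in S_k$ tending to $s$, and $s'_k\in J$ with
$$|\gamma_{x_k}(s_k)-\gamma_{z_k}(s'_k)|\le\rho_k.$$
Every limit point $s'$ of $(s'_k)$ satisfies $z=e^{A(s-s')}x$ and $|s-s'|\le T+2\Delta<D$. By (2), at most one $\delta\in[-D,D]$ has $z=e^{A\delta}x$. By Theorem 1(i), such an $s$ exists. So this $\delta$ exists, $|\delta|<D$, and $s'_k\to s-\delta$ for every such $s$.

The function $u\mapsto\langle e^{-Au}z-x,Ax\rangle$ has a simple zero at $\delta$. Hence there are $\delta_k\to\delta$ such that
$$\xi_k=e^{-A\delta_k}z_k-x_k$$
is orthogonal to $Ax$. Since $r_k\lesssim|\xi_k|$, we have $\xi_k\ne0$ and $\rho_k=o(|\xi_k|)$. Along a subsequence, $\xi_k/|\xi_k|$ tends to a unit vector $\xi\perp Ax$.

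By Lemma 2, analyticity and Theorem 1(i), we can pick $s\in I\setminus E(x,z)$ with $\gamma_\xi(s)\wedge\dot\gamma_x(s)\ne0$. Put $u_k=s'_k+\delta_k$. Then $u_k\to s$ and $\gamma_{z_k}(s'_k)=\gamma_{x_k+\xi_k}(u_k)$. Therefore
$$(u_k-s_k)\big(\dot\gamma_x(s)+o(1)\big)+|\xi_k|\big(\gamma_\xi(s)+o(1)\big)=o(|\xi_k|).$$
Take the wedge product with the vector that multiplies $u_k-s_k$, and divide by $|\xi_k|$. In the limit, $\gamma_\xi(s)\wedge\dot\gamma_x(s)=0$, a contradiction. ∎

*Proof of Theorem 2.* Take $T^*\le h_0$ and write $x$ for $P_ix(t)$. The true instants in $t+I$, shifted by $-t$, form a $T_{\max}$-dense set $S$.

For (i), $x$ has cost at most $\varepsilon$ in (5), and hence so does $\hat\zeta_i$. By (4), $|\hat\zeta_i-x|\le2\kappa\varepsilon$.

For (ii), (3) and (4) give
$$|Ax|\le\kappa(Y+2\varepsilon),\qquad Y\le K_2|Ax|+2\varepsilon,$$
where $K_2$ depends only on $A$, $C_i$ and $J$.

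Suppose first that $|Ax|\ge4\kappa\varepsilon$. Then $|Ax|\le2\kappa Y$, so $x$ is feasible in (6) and $\zeta_i$ has cost at most $\varepsilon$. Also $|A\zeta_i|\le M|Ax|$ with $M=2\kappa K_2+1$. Take $T^*$ no larger than the $h$ of Lemma 3 for this $M$. The maximum in that lemma is at most $2\varepsilon$, which proves (ii).

Otherwise, the moving parts of both $x$ and $\zeta_i$ are $\lesssim\varepsilon$. The static part of $x$ is feasible in (6) with cost $\lesssim\varepsilon$. So $\zeta_i$ has cost $\lesssim\varepsilon$, and the two static parts differ by $\lesssim\varepsilon$. Take $\delta_i=0$. ∎

### A.3 Proof of Theorem 3

Measure time relative to $t$, and let $\nu>0$ be a small constant. If $a_j\le2\beta_j$, then $\Phi_j\le2\varepsilon$. Take $x'=x+\nu\varepsilon(\mathbf u_j+\bar{\mathbf u}_j)$. Measurement noise hides this change without any attack.

Now let $a_j>2\beta_j$, so that $|x_j|\ge a_j/2$. Let $\pi,\pi'$ attain the minimum in (7). Put $\mathcal C^*=\mathcal C\cup\mathcal C'$ and $\mathcal D^*=\mathcal D\cup\mathcal D'$.

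Let $\mathcal R$ be the smallest set that contains $j$ and its conjugate and obeys this rule: if a self-timing sensor outside $\mathcal C^*$ observes a mode of $\mathcal R$, then every moving mode $l$ that it observes with $a_l>\beta_j$ lies in $\mathcal R$. This set is closed under conjugation. No sensor outside $\mathcal D^*$ observes a mode of $\mathcal R$. Otherwise there would be a chain from $j$, intact under both patterns, of width greater than $\beta_j$.

Put $\delta=\nu\varepsilon/\beta_j\le\nu$. Define $x'_l=e^{\lambda_l\delta}x_l$ for $l\in\mathcal R$, and $x'_l=x_l$ otherwise. For small $\nu$, (2) gives property (i).

Scenario 1 has state $x$ and pattern $\pi$. Scenario 2 has state $x'$ and pattern $\pi'$. Divide time into open cells of length $\min(\Delta,T_{\max}/2)$. Every sensor samples once per cell, so Assumption 3 holds, and each stamp will stay in its cell. Only the finitely many cells that meet $[-H,0]$ matter. In each of them, and for each $i\notin\mathcal C^*$, we find instants $s,s'$ with
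$$|C_ie^{As}x-C_ie^{As'}x'|\le\varepsilon.$$

- If $i$ observes no mode of $\mathcal R$, take $s=s'$.
- If $i$ observes a mode of $\mathcal R$ and is self-timing, take $s=s'+\delta$. The modes in $\mathcal R$ and the static mode match exactly. Every other observed mode has $|x_l|\le\beta_j$, so the mismatch is $\lesssim\delta\beta_j=\nu\varepsilon$.
- Otherwise $i$ is scalar. On the cell, $C_ie^{As}x$ ranges over an interval of length $\gtrsim|AP_ix|$, by equivalence of norms. The two output functions differ by $\lesssim\delta|AP_ix|$. For small $\nu$ their ranges intersect, so the values can be matched exactly.

Scenario 1 samples at $s$ and scenario 2 at $s'$. Measurement noise equalizes the values. If $s\ne s'$, then $i\in\mathcal D^*$. If $i\in\mathcal D$, scenario 1 reports the stamp $s'$. Otherwise scenario 2 reports the stamp $s$.

Finally, each sensor in $\mathcal C$ is honest in scenario 2 and sends that same stream in scenario 1. Sensors in $\mathcal C'\setminus\mathcal C$ do the reverse. The data coincide, which proves (ii). ∎

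### A.4 Proof of Theorem 4

Write $x=x(t)$. By Theorem 2, the true pattern, state and offsets have cost $\lesssim\varepsilon$ in (8). So does the minimizer. Combining these facts gives numbers $|\delta'_i|\le2D$ such that
$$|P_iz-e^{A\delta'_i}P_ix|\lesssim\varepsilon\qquad(i\notin\mathcal C\cup\hat{\mathcal C}\text{ self-timing}),\tag{9}$$
$$|P_iz-P_ix|\lesssim\varepsilon\qquad(i\notin\mathcal D\cup\hat{\mathcal D}).\tag{10}$$

If step 3 of Algorithm 1 sets $\check x_j=0$, then $\beta_j=\varepsilon$ and the error is $|x_j|\le\Phi_j$. Otherwise, some chain from $j$ of width at least $\beta_j$ is intact under both the true and the selected pattern. After removing loops, it has at most $n$ modes. We show by backward induction that
$$|z_{j_k}-x_{j_k}|\lesssim\varepsilon a_{j_k}/\beta_j.$$

For $k=r$, this follows from (10) and $a_{j_r}\ge\beta_j$. Suppose that it holds for $l=j_{k+1}$, and put $\delta=\delta'_{i_k}$. By (9) and (2),
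$$|\delta||x_l|\lesssim\varepsilon a_l/\beta_j.$$
Also $|\delta|\varepsilon\le2D\varepsilon a_l/\beta_j$. Adding the two bounds and dividing by $a_l$ gives $|\delta|\lesssim\varepsilon/\beta_j$. Applying (9) to mode $j_k$ now yields
$$|z_{j_k}-x_{j_k}|\lesssim\varepsilon+|\delta||x_{j_k}|\lesssim\varepsilon a_{j_k}/\beta_j.$$
The case $k=1$ is the theorem. ∎

### A.5 Proof of Theorem 5

Since $Q\succ0$, for $t\ge T$ we have
$$\sigma_l(t)^2:=\mathbb E|x_l(t)|^2\asymp\int_0^te^{2u\operatorname{Re}\lambda_l}\,du.\tag{11}$$
The real or the imaginary part of $x_l(t)$ is Gaussian with variance at least $\sigma_l^2/2$. Hence both $|x_l|/\sigma_l$ and $\sigma_l/|x_l|$ are $O_P(1)$, uniformly in $t$.

*Sufficiency.* Times $t<T+4\Delta$ are harmless. For later $t$, the interval $t+J$ contains a bounded number of samples, and the law of $\sup_{s\in J}|x(t+s)-e^{As}x(t)|$ does not depend on $t$. So there is a noise level $\varepsilon(t)=O_P(1)$, uniformly over sampling instants and attacks.

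If $\operatorname{Re}\lambda_j<0$, then $\Phi_j\le a_j=O_P(1)$. Otherwise (C) gives
$$\Phi_j\le\varepsilon(t)\max_{l\in\mathcal J,\ \operatorname{Re}\lambda_l\ge\operatorname{Re}\lambda_j}\big(1+|x_j|/|x_l|\big),$$
which is $O_P(1)$ by (11). Theorem 4 completes this direction.

*Necessity.* Fix $\pi,\pi'$ for which (C) fails, and define $\mathcal C^*,\mathcal D^*$ as in A.3. Among the modes that fail for this pair, let $j$ have the largest real part $\alpha\ge0$. Define $\mathcal R$ as in A.3, with the condition $a_l>\beta_j$ replaced by $\operatorname{Re}\lambda_l\ge\alpha$. Then:

- No sensor outside $\mathcal D^*$ observes a mode of $\mathcal R$.
- Every mode of $\mathcal R$ has real part $\alpha$. A faster one would have a chain as in (C), by the choice of $j$, and concatenation would give one for $j$.
- If a self-timing sensor outside $\mathcal C^*$ observes a mode of $\mathcal R$, its moving modes outside $\mathcal R$ have real part less than $\alpha$.

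*Step 1: two trajectories.* Fix $L>\Delta$. Let $t_0\to\infty$ along the grid $(T_{\max}/2)\mathbb Z$, and put $t=t_0+L$. Constants below may depend on $L$, except for $\nu$. Let $P_{\mathcal R}$ be the spectral projection onto $\mathcal R$, and put
$$\bar x(s)=e^{A(s-t_0)}x(t_0),\qquad g=AP_{\mathcal R}x(t_0).$$
Almost surely $g\ne0$. For $s\ge t_0$, define
$$\delta(s)=\frac{\nu}{|g|\sqrt L}\int_0^{s-t_0}e^{-\alpha u}du,\qquad h(s)=\delta(s)AP_{\mathcal R}\bar x(s),$$
and let $h=0$ before $t_0$. On $[t_0,t]$, the function $h$ is bounded by a deterministic constant, and
$$\int_{t_0}^t|\dot h-Ah|^2ds=\nu^2,\qquad|h(t)|\ge\nu\sqrt L.$$

Condition on the path up to $t_0$. By the Cameron–Martin formula and Pinsker's inequality, the laws of $x$ and $x+h$ on $[0,t]$ are within $1/8$ in total variation. This holds for a small $\nu$ that does not depend on $L$ or $t_0$. We can thus couple two trajectories $X,X'$, each with the law of the plant, so that they agree up to $t_0$ and
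$$\Pr\big(X'=X+h\text{ on }[0,t]\big)\ge7/8.$$

*Step 2: re-timing hides $h$.* All stamps will lie on the grid. Let $i\notin\mathcal C^*$ observe a mode of $\mathcal R$. For a grid point $\theta\in(t_0,t-\Delta]$, put
$$d=\delta(\theta)\ \text{ if $i$ is self-timing},\qquad d=\frac{C_ih(\theta)}{C_iA\bar x(\theta)}\ \text{ otherwise}.$$
Let $\sigma$ be the largest $\sigma_l(t_0)$ among the moving modes that $i$ observes. By (11), $\sigma\to\infty$. We claim that
$$d=O_P(1/\sigma),\qquad d\,C_iA\bar x(\theta)-C_ih(\theta)\to0\ \text{ in probability}.$$

For a self-timing sensor, $\sigma\asymp\sigma_j(t_0)$, which gives the first statement. The difference in the second statement is $d\,C_iA(\bar x(\theta)-P_{\mathcal R}\bar x(\theta))$. It involves only modes with $\sigma_l=o(\sigma)$, so it tends to zero.

For a scalar sensor, that difference is exactly zero. The denominator of $d$ is Gaussian, and since $Q\succ0$ its variance is
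$$\gtrsim\sum_l|c_{il}\lambda_l|^2\int_0^{t_0}e^{2u\operatorname{Re}\lambda_l}du\gtrsim\sigma^2.$$
This proves the claim.

The second-order Taylor remainder of $C_i\bar x(\theta\pm d)$ is $O_P(d^2\sigma)$, which tends to zero. After $t_0$, both $X-\bar x$ and $X'-\bar x$ are continuous processes whose laws, as functions of $s-t_0$, do not depend on $t_0$. Their increments over time $|d|$ therefore vanish. Hence, in probability,
$$C_iX(\theta+d)-C_i(X+h)(\theta)\to0,\qquad C_iX'(\theta-d)-C_i(X'-h)(\theta)\to0.\tag{12}$$
Replace $d$ by $0$ whenever $|d|>\min(\Delta,T_{\max}/8)$. This preserves (12).

*Step 3: two scenarios.* Scenario 1 uses $(X,\pi)$ and scenario 2 uses $(X',\pi')$. The sensors of Step 2 lie in $\mathcal D^*$. If such a sensor is in $\mathcal D$, it samples at $\theta+d$ in scenario 1. Otherwise it samples at $\theta-d$ in scenario 2. The stamp is $\theta$ in either case. All other samples are taken on the grid, so all gaps lie in $[T_{\max}/4,T_{\max}]$.

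Sensors in $\mathcal C$ add $C_ih$ to their values in scenario 1. Sensors in $\mathcal C'\setminus\mathcal C$ subtract it in scenario 2. Both scenarios are admissible.

On the event $X'=X+h$, the noiseless values with stamps up to $t-\Delta$ differ in only a bounded number of packets. By (12), these differences tend to zero in probability. Since $R_i\succ0$, the measurement noises can be coupled, conditionally on $(X,X')$, so that on this event the data differ with probability tending to zero.

For large $t_0$, with probability at least $3/4$, the estimator thus receives the same data while the moving parts of $X(t)$ and $X'(t)$ differ by at least $\nu\sqrt L$. In one of the two scenarios, its error in the moving modes is at least $\nu\sqrt L/2$ with probability at least $3/8$. Since $L$ is arbitrary, no estimator is secure. ∎
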